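\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hk}{\mathcal{H}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ee}{\mathsf{e}}

\title{Products of high powers of random elements of compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\keywords{random matrix, high powers, total variation, compact Lie group}

\begin{abstract}
All sufficiently high powers of a Haar-distributed element of a compact connected Lie group have the same law, by a theorem of Rains, and Phillips showed that this law is the limit of the powers of any absolutely continuous, conjugation-invariant random element. We ask how many independent high powers must be multiplied to recover Haar measure in total variation. For simple groups of rank tending to infinity the answer is three: two factors stay at an explicit positive distance, and for each fixed larger number of factors we find the exact rate of decay. On \(\mathbb{U}(N)\) we determine the distance up to a factor \(1+o(1)\), uniformly in the exponents. Finally, on \(\mathbb{SU}(N)\), \(\mathbb{SO}(N)\) and \(\mathbb{Sp}(N/2)\), we show that the answer is still three without conjugation invariance, provided the densities are at most \(\exp(N^{c_0})\) for a small absolute constant \(c_0\).
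\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let \(H\) be a Haar-distributed element of the unitary group \(\mathbb{U}(N)\). Raising \(H\) to a power leaves its eigenvectors alone and weakens the repulsion between its eigenvalues, until at the \(N\)th power none remains. More generally, let \(L\) be a compact connected Lie group with maximal torus \(T\), and let \(\nu_L\) be the law of \(VYV^{-1}\), where \(V\in L\) and \(Y\in T\) are independent and Haar-distributed. Rains proved the following \cite{rains}, \cite[Theorems 1.3 and 4.1]{rains2}.

\begin{theorem}\label{rainsthm}
If \(H\) is Haar-distributed on \(L\), and \(m\) exceeds the Coxeter number of each simple factor of \(L\), then \(H^m\) has law \(\nu_L\). If \(L=\mathbb{U}(N)\), \(m\ge1\) and \(v=\min(m,N)\), then the spectrum of \(H^m\) is distributed as the union of the spectra of \(v\) independent Haar unitary matrices, each of size \(\lfloor N/v\rfloor\) or \(\lceil N/v\rceil\).
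\end{theorem}

Phillips \cite{phillips} moved the focus from the eigenvalues to the group element. He showed that if \(U=VU_TV^{-1}\), where \(U_T\in T\) has a density, then \(U^m\) converges in distribution to \(VYV^{-1}\), with \(Y\) uniform on \(T\) and independent of \(V\). If \(U\) is also conjugation-invariant, the limit is \(\nu_L\). So taking powers drives a random element to an equilibrium that differs from Haar measure. In this paper we ask how many independent high powers have to be multiplied to get Haar measure back, when the group is large.

Much is known when the exponents are fixed. Khoi \cite{khoi} expressed the law of a product of powers as a series. Avni, Glazer and Larsen \cite{agl} bounded the Fourier coefficients of the law of \(H^m\) on \(\mathbb{U}(N)\), and Glazer, Gordon and Hendel \cite{ggh} found the integrability exponent of its density. The closest work is that of Avni, Glazer, Keevash and Lifshitz, who proved that the product of two fixed nontrivial words in disjoint sets of Haar variables is asymptotically Haar in total variation on simple groups of growing rank \cite[Theorem 1.1]{agkl}. This is the analogue of a theorem of Larsen, Shalev and Tiep on finite simple groups \cite{lst}, and it covers \(H_1^mH_2^m\) for fixed \(m\).

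We will see that two factors are not enough for high powers, and on \(\mathbb{U}(N)\) we will locate the transition. A high power has trace of order \(\sqrt N\). This lies between the range \(|\tr g|>N^{1-\alpha}\), for a small \(\alpha\), in which \cite[Theorem 1.3]{agkl} gives the optimal exponent in character bounds, and the range of very small traces covered by \cite[Theorem 1.5]{agkl}. It is also the critical size for two factors, so we need character bounds that lose no power of \(N\).

\subsection{Background and notation}

We write \(\mu_L\) for the Haar probability measure, \(H,H_1,H_2,\ldots\) for independent elements with this law, and \(\|\cdot\|_q\) for the norm of \(L^q(\mu_L)\). For random elements \(X,X'\), let \(\dtv(X,X')=\sup_B|P(X\in B)-P(X'\in B)|\).

The \emph{classical groups} are \(\mathbb{U}(N)\) and \(\mathbb{SU}(N)\), which we call the \emph{complex case}, and \(\mathbb{SO}(N)\) and \(\mathbb{Sp}(N/2)\), which we call the \emph{real case}. Accordingly, we set \(\mathbb{F}=\mathbb{C}\) or \(\mathbb{F}=\mathbb{R}\). Each consists of \(N\times N\) unitary matrices. To a compact connected simple Lie group of large rank we attach the \(N\) and \(\mathbb{F}\) of the classical group with the same Lie algebra.

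Let \(Z_0,Z_1,Z_2\) be independent standard Gaussians in \(\mathbb{F}\), with \(\E|Z_i|^2=1\), and define
\[\Phi_{\mathbb{F}}(\tau)=\dtv\big(Z_0+\sqrt{\tau}\,Z_1Z_2\,,\,Z_0\big).\]
Numerically, \(\Phi_{\mathbb{C}}(1)\approx0.21\) and \(\Phi_{\mathbb{R}}(1)\approx0.12\).

The number \(k\) of factors is always fixed. Positive constants \(c,C\) may change from line to line, and depend only on \(k\) and on any subscripts. We assume throughout that \(N\) is large in terms of the fixed parameters.

\subsection{Statement of main results}

Section 3 contains the proofs of the next two theorems.

\begin{theorem}\label{highthm}
Fix \(k\ge2\). Let \(L\) be a compact connected simple Lie group, and let \(X_1,\ldots,X_k\) be independent with law \(\nu_L\). As the rank of \(L\) tends to infinity,
\[\dtv(X_1X_2,H)=\Phi_{\mathbb{F}}(1)+o(1),\]
while for \(k\ge3\),
\[\dtv(X_1\cdots X_k,H)=(1+o(1))\,N^{2-k}\times
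\begin{cases}1/e&\text{if }\mathbb{F}=\mathbb{C},\\ 1/\sqrt{2\pi e}&\text{if }\mathbb{F}=\mathbb{R}.\end{cases}\]
\end{theorem}

On the unitary group, one formula covers low and high powers together.

\begin{theorem}\label{unitarythm}
Fix \(k\ge2\) and let \(L=\mathbb{U}(N)\). As \(N\to\infty\), uniformly over all integers \(m_1,\ldots,m_k\ge2\),
\[\dtv(H_1^{m_1}\cdots H_k^{m_k},H)=(1+o(1))\,\Phi_{\mathbb{C}}(\tau),
\qquad \tau=\frac{\prod_{i=1}^k(\min(m_i,N)-1)}{(N^2-1)^{k-1}}.\]
Moreover, \(\Phi_{\mathbb{C}}(\tau)/\tau\to1/e\) as \(\tau\to0\).
\end{theorem}

For instance, \(H_1^mH_2^m\) is asymptotically Haar if and only if \(m=o(N)\), and for \(2\le m=o(N)\) its distance from Haar measure is asymptotic to \((m-1)^2/(eN^2)\).

In Section 4 we drop conjugation invariance.

\begin{theorem}\label{generalthm}
There is an absolute constant \(c_0>0\) with the following property. Let \(L\) be \(\mathbb{SU}(N)\), \(\mathbb{SO}(N)\) or \(\mathbb{Sp}(N/2)\), and let \(U_1,U_2,U_3\in L\) be independent, with densities at most \(\exp(N^{c_0})\) with respect to \(\mu_L\).
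\begin{enumerate}
\item[(a)] If \(N\) exceeds an absolute constant, then for all integers \(m_1,m_2,m_3\ge1\),
\[\dtv(U_1^{m_1}U_2^{m_2}U_3^{m_3},H)\le N^{-1/5}.\]
\item[(b)] As \(N\to\infty\), uniformly in the laws of \(U_1\) and \(U_2\),
\[\liminf_{m\to\infty}\dtv(U_1^mU_2^m,H)\ge\Phi_{\mathbb{F}}(1)-o(1).\]
\end{enumerate}
\end{theorem}

Plancherel's formula cannot be applied directly to these products. If \(L\) has rank \(r\), then \(\nu_L^{*k}\) gives mass at least \(c_L\epsilon^{kr}\) to a small ball of radius \(\epsilon\) about the identity. By the Cauchy--Schwarz inequality, it has no square-integrable density unless \(k\ge\dim L/(2r)\), which is about \(N/2\). We therefore first discard the rare spectra for which some power has a large trace. Section 2 gives the \(L^2\) estimate for what remains.

\section{Characters at elements with small traces}

In this section \(L\) is classical, \(n=\lfloor N/2\rfloor\), and \(p_j(g)=\tr g^j\). We label characters as follows.

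In the real case, a \emph{label} is a partition \(\lambda\) with at most \(n\) parts, and \(\chi_\lambda\) is the irreducible character of highest weight \(\lambda\). There is one exception: on \(\mathbb{SO}(2n)\), if \(\lambda_n>0\), then \(\chi_\lambda\) is the sum of the two characters with highest weights \((\lambda_1,\ldots,\lambda_{n-1},\pm\lambda_n)\).

In the complex case, a label is a weakly decreasing \(\lambda\in\mathbb{Z}^N\) with \(\lambda_{n+1}=0\), and \(\chi_\lambda\) has highest weight \(\lambda\). The irreducible characters of \(\mathbb{SU}(N)\) are the \(\chi_\lambda\), and those of \(\mathbb{U}(N)\) are the \(\chi_\lambda\det^j\), \(j\in\mathbb{Z}\). The positive entries of \(\lambda\), and the absolute values of its negative entries, form partitions \(\lambda^+\) and \(\lambda^-\).

The \emph{diagonal hooks} of a partition are the hooks of its diagonal cells. We write \((a|b)\) for the hook with arm \(a\) and leg \(b\); its length is \(a+b+1\). Let \(\hk(\lambda)\) be the multiset of lengths of the diagonal hooks of \(\lambda\), or of both \(\lambda^+\) and \(\lambda^-\). Their sum is the \emph{level} \(|\lambda|\). Put \(d_\lambda=\chi_\lambda(I)\).

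We will bound both \(\chi_\lambda\) and \(d_\lambda\) by products over \(\hk(\lambda)\). The reduction to diagonal hooks by Giambelli's identity is used in \cite[\S\S3--5]{agkl}. The estimates below are proved from scratch, in the form needed at the critical scale.

\subsection{Upper bounds for characters}

For \(g\in L\) and \(0<r<1\), let
\[\Pi_g(r)=\exp\sum_{j\ge1}\frac{|p_j(g)|}{j}r^j,\qquad F_g(h)=\inf_{0<r<1}r^{-h}\,\Pi_g(r)^2.\]

\begin{lemma}\label{charlem}
For every label \(\lambda\) and every \(g\in L\),
\[|\chi_\lambda(g)|\le\prod_{h\in\hk(\lambda)}4h^2F_g(h).\]
\end{lemma}

\begin{proof}
For \(x\ge0\) let \(\phi(x)=\inf_r r^{-x}\Pi_g(r)\). Then \(\log\phi\) is concave and nondecreasing, and \(F_g(h)=\phi(h/2)^2\). Let \(\hh_j\) and \(\ee_j\) be the complete and elementary symmetric polynomials in the eigenvalues \(z_1,\ldots,z_N\) of \(g\), taken to be zero for \(j<0\). Their generating series are dominated coefficientwise by \(\Pi_g\), so \(|\hh_j|,|\ee_j|\le\phi(j)\). Also \(|\ee_{N-j}|=|\ee_j|\), since \(g\) is unitary.

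By Pieri's rule, the Schur polynomial of a hook is
\[s_{(a|b)}=\sum_{j=0}^a(-1)^j\hh_{a-j}\ee_{b+1+j}=\sum_{j=0}^b(-1)^j\hh_{a+1+j}\ee_{b-j}.\]
Use the first sum if \(a\le b\), and the second otherwise. There are \(\min(a,b)+1\) terms, and by concavity each has modulus at most \(\phi(a+\frac12)\phi(b+\frac12)\). For \(0\le b<N\), the first sum also gives
\[|s_{(a|N-1-b)}|\le\sum_{j=0}^{\min(a,b)}\phi(a-j)\phi(b-j).\]
Setting \(\omega(a)=\sqrt{a+1}\,\phi(a+\frac12)\), we conclude that
\begin{equation}\label{hookbound}
|s_{(a|b)}|\le\omega(a)\omega(b),\qquad |s_{(a|N-1-b)}|\le\omega(a)\omega(b).
\end{equation}

Let \((a_i|b_i)\), \(1\le i\le R\), be all the diagonal hooks of the label. We claim that \(\pm\chi_\lambda(g)\) is an \(R\times R\) determinant whose \((i,j)\) entry has modulus at most \(2\omega(a_i)\omega(b_j)\).

In the real case, we have the Giambelli identity \(\chi_\lambda=\det(\chi_{(a_i|b_j)})\) of \cite{esk}. Littlewood's expansions of orthogonal and symplectic characters in Schur functions (see \cite{kt}) give, respectively,
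\[\chi_{(a|b)}=s_{(a|b)}-\sum_{j\ge0}(-1)^j\hh_{a-1-j}\ee_{b-j},\qquad
\chi_{(a|b)}=s_{(a|b)}-\sum_{j\ge0}(-1)^j\hh_{a-j}\ee_{b-1-j}.\]
Each sum has at most \(\min(a,b)+1\) nonzero terms, so it is bounded by \(\omega(a)\omega(b)\). This proves the claim in the real case.

In the complex case, \(\chi_\lambda(g)=\det(z_j^{\lambda_i+N-i})/\det(z_j^{N-i})\) when the eigenvalues are distinct. The exponents in the numerator are obtained from \(\{0,\ldots,N-1\}\) by replacing \(N-1-b\) with \(N+a\) for each diagonal hook \((a|b)\) of \(\lambda^+\), and replacing \(b\) with \(-1-a\) for each diagonal hook of \(\lambda^-\). Write \(z^p=\sum_{l=0}^{N-1}\xi(p,l)z^l\) on the spectrum of \(g\). Then \(\chi_\lambda(g)=\pm\det(\xi(p,l))\), where \(p\) runs over the inserted exponents and \(l\) over the deleted ones. For \(a\ge0\) and \(0\le b<N\), Cramer's rule gives
\[\xi(N+a,N-1-b)=\pm s_{(a|b)},\qquad \xi(-1-a,b)=\pm\overline{s_{(a|b)}}.\]
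The resulting identity extends to all \(g\) by continuity. The first bound in \eqref{hookbound} applies to the entries in which \(p\) and \(l\) come from the same partition, and the second applies to the others. This proves the claim.

Hence \(|\chi_\lambda(g)|\le R!\,2^R\prod_i\omega(a_i)\omega(b_i)\). If \(h=a+b+1\), then \(\omega(a)\omega(b)\le hF_g(h)\) by concavity. No length occurs more than twice in \(\hk(\lambda)\), so \(R!\le\prod_{h\in\hk(\lambda)}2h\), and the lemma follows.
\end{proof}

\begin{definition}
For \(1\le M\le N^{2/3}\), let
\[S(M)=\{g\in L\::\:|p_j(g)|\le\min(jM,N^{2/3})\text{ for }1\le j\le N\}.\]
\end{definition}

\begin{lemma}\label{Flem}
If \(g\in S(M)\), then for every \(h\ge1\),
\[F_g(h)\le e^{2h}(1+M/h)^h\qquad\text{and}\qquad F_g(h)\le e\,(1+h)^{4N^{2/3}}.\]
\end{lemma}

\begin{proof}
The inequality \(|p_j|\le jM\) holds trivially for \(j>N\). So \(\log\Pi_g(r)\le Mr/(1-r)\), and \(r=h/(h+M)\) gives the first bound.

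For the second, put \(B=N^{2/3}\) and \(r_0=1-1/B\). Summing the Poisson kernel gives
\[Q(r):=\frac{1-r}{1+r}\sum_{j\in\mathbb{Z}}r^{|j|}|p_j|^2=\sum_{i,l=1}^N\frac{(1-r)^2}{(1-r)^2+r|z_i-z_l|^2},\]
so \(Q\) is nonincreasing. At \(r_0\), each of the ranges \(j=0\), \(1\le|j|\le N\) and \(|j|>N\) contributes at most \(B^2\), the last because \(r_0^N\le\exp(-N^{1/3})\). Thus \(Q(r)\le3B^2\) for \(r\ge r_0\). For such \(r\), the Cauchy--Schwarz inequality yields
\[\sum_{j\ge1}r^{j-1}|p_j|\le\frac{1+r}{2r}\cdot\frac{\sqrt3\,B}{1-r}\le\frac{2B}{1-r}.\]
For \(r\le r_0\), the left side is at most \((B+Nr_0^N)/(1-r)\le2B/(1-r)\). Integrating, we get \(\Pi_g(r)\le(1-r)^{-2B}\) for all \(r\). Now take \(r=h/(h+1)\).
\end{proof}

\subsection{Lower bounds for dimensions}

\begin{lemma}\label{dimlem}
For every label \(\lambda\),
\[d_\lambda\ge\prod_{h\in\hk(\lambda)}\max\Big(1,\frac{cN}{h}\Big)^h\Big(1+\frac hN\Big)^{cN/\log N}.\]
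\end{lemma}

\begin{proof}
We prove one bound suited to short hooks and one suited to long hooks. Let \(q=\lfloor N/8\rfloor\). In the real case, let \(\eta\subseteq\lambda\) be the partition made of the diagonal hooks of \(\lambda\) of length at most \(q/2\). In the complex case, define \(\eta^\pm\subseteq\lambda^\pm\) in the same way. We use the classical branching rules \cite[\S8.1]{gw}.

In the complex case, the restriction from \(\mathbb{U}(N)\) to \(\mathbb{U}(2q)\) contains every highest weight \(\theta\) with \(\lambda_i\ge\theta_i\ge\lambda_{i+N-2q}\). This includes the weight with positive part \(\eta^+\) and negative part \(\eta^-\). Restricting further to \(\mathbb{U}(q)\times\mathbb{U}(q)\) gives \(d_\lambda\ge s_{\eta^+}(1^q)s_{\eta^-}(1^q)\).

In the real case, the restriction to the group of rank \(n-1\) in the same series contains every partition \(\theta\) with at most \(n-1\) parts and \(\lambda_i\ge\theta_i\ge\lambda_{i+2}\). Following the partitions \((\max(\eta_i,\lambda_{i+2j}))_i\) for \(0\le j\le n-q\), we reach \(\eta\) in rank \(q\). Restricting to \(\mathbb{U}(q)\) gives \(d_\lambda\ge s_\eta(1^q)\).

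A cell of \(\eta\) in a diagonal hook of length \(h\) has hook length at most \(h\) and content at least \(-q/2\), and likewise for \(\eta^\pm\). The hook-content formula therefore gives, in both cases,
\begin{equation}\label{short}
d_\lambda\ge\prod_{h\in\hk(\lambda)}\max\Big(1,\frac q{2h}\Big)^h.
\end{equation}

Next let \(\Sigma=\sum_i\log(1+|\lambda_i|/N)\). Every factor in Weyl's dimension formula is at least 1. In the real case, the root \(e_i+e_j\) contributes at least \((1+\lambda_i/N)^{1/2}(1+\lambda_j/N)^{1/2}\). In the complex case, the root \(e_i-e_j\) with \(i\le n<j\) contributes at least \((1+|\lambda_i|/N)^{1/2}(1+|\lambda_j|/N)^{1/2}\). Thus \(\log d_\lambda\ge N\Sigma/5\).

A diagonal hook with leg \(b\), starting in a row of length \(l\), satisfies \(\log(1+h/N)\le\log(1+l/N)+b/N\). The legs have total length at most \(\sum_i\min(|\lambda_i|,N)\le2N\Sigma\). Hence \(\sum_{h\in\hk(\lambda)}\log(1+h/N)\le3\Sigma\), and
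\begin{equation}\label{long}
d_\lambda\ge\prod_{h\in\hk(\lambda)}(1+h/N)^{N/15}.
\end{equation}
Raise \eqref{short} to the power \(1-1/\log N\), raise \eqref{long} to the power \(1/\log N\), and multiply. Since \(y^{1-1/\log N}\ge\max(1,y/e)\) for \(1\le y\le N\), the lemma follows.
\end{proof}

\subsection{Convolutions}

Call a positive measure on \(L\) \emph{symmetric} if it is invariant under conjugation (by all of \(\mathbb{O}(N)\) when \(L=\mathbb{SO}(N)\)) and, when \(L=\mathbb{U}(N)\), under multiplication by unit scalars. The restriction of the law of \(H^m\) to \(S(M)\) is symmetric for every \(m\ge1\).

\begin{theorem}\label{convthm}
Fix \(k\ge2\). For \(1\le i\le k\), let \(\alpha_i\) be a symmetric measure of mass at most 1, carried by \(S(M_i)\). Put
\[\sigma=\frac{M_1\cdots M_k}{N^{k-1}},\qquad c_\lambda=d_\lambda^{1-k}\prod_{i=1}^k\int\chi_\lambda\,d\alpha_i.\]
Then \(\alpha_1*\cdots*\alpha_k\) has a density \(f\in L^2(\mu_L)\), and for \(0\le\ell\le N/4\) and \(1\le x\le N^{1/5}\),
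\begin{equation}\label{tail}
\Big\|f-\sum_{|\lambda|<\ell}\overline{c_\lambda}\,\chi_\lambda\Big\|_2^2\le\big(x^{-2\ell}+e^{-\sqrt N}\big)\,e^{C(1+x\sigma)^2}.
\end{equation}
Moreover, \(|c_\lambda|\le C_\ell\,\sigma^{|\lambda|}\) when \(|\lambda|<\ell\).
\end{theorem}

\begin{proof}
Let \(\Theta_\lambda=d_\lambda^{1-k}\prod_i\sup_{S(M_i)}|\chi_\lambda|\). Lemmas \ref{charlem}, \ref{Flem} and \ref{dimlem} give \(\Theta_\lambda\le\prod_{h\in\hk(\lambda)}w(h)\), where \(w(h)\) is the smaller of
\[\bigg(\frac{C\prod_i(h+M_i)}{hN^{k-1}}\bigg)^h\qquad\text{and}\qquad(1+h)^{CN^{2/3}}\Big(1+\frac hN\Big)^{-cN/\log N}.\]
The first expression proves the last assertion, because \(h+M_i\le2hM_i\).

Call \(h\) \emph{short} if \(h\le N^{3/4}\), and \emph{long} otherwise. For short \(h\), expanding the product over \(i\) shows that
\[w(h)\le\big(C\sigma/h+CN^{-1/4}\big)^h.\]
For long \(h\), we have \(N\log(1+h/N)\ge N^{3/4}\log h/(4\log N)\), as one checks separately for \(h\le N^2\) and \(h>N^2\). The second expression then gives \(w(h)\le h^{-\sqrt N}\), and so
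\[\prod_{h\text{ long}}\big(1+h\,w(h)^2\big)^2\le1+e^{-\sqrt N}.\]

A partition is determined by its diagonal hooks, their lengths are distinct, and there are \(h\) hooks of length \(h\). Separating the labels that have a long hook from those that do not, we obtain
\[\sum_{|\lambda|\ge\ell}\Theta_\lambda^2\le\big(x^{-2\ell}+e^{-\sqrt N}\big)\prod_{h\text{ short}}\big(1+h\,x^{2h}w(h)^2\big)^2.\]
Since \(xN^{-1/4}\le N^{-1/20}\), for short \(h\) we have \(hx^{2h}w(h)^2\le(y/h)^{2h}+4^{-h}\), where \(y=Cx\sigma\). Now \((y/h)^{2h}\le e^{2y}\) for all \(h\), and \((y/h)^{2h}\le4^{-h}\) for \(h>2y\). So the last product is at most \(e^{C(1+y)^2}\).

It remains to apply Plancherel's theorem. The integral of an irreducible character \(\chi\) against the convolution is \(\chi(I)^{1-k}\prod_i\int\chi\,d\alpha_i\). On \(\mathbb{U}(N)\), symmetry forces this to vanish for \(\chi=\chi_\lambda\det^j\) unless \(|\lambda^+|-|\lambda^-|+jN=0\). This leaves at most one \(j\) for each label, and only \(j=0\) if \(|\lambda|<N\). On \(\mathbb{SO}(2n)\), if \(\lambda_n>0\), symmetry shows that each of the two constituents of \(\chi_\lambda\) has integral \(c_\lambda/2\). So in every case the label \(\lambda\) contributes at most \(\Theta_\lambda^2\) to the squared \(L^2\) norm. This proves that \(f\) exists and satisfies \eqref{tail}.
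\end{proof}

\section{Products of powers of Haar elements}

\subsection{Traces of powers}

We use two standard facts about characters of bounded level. Give \(p_j\) and \(\overline{p_j}\) weight \(j\), fix \(\ell\), and let \(N\) be large.

First, the \(\chi_\lambda\) with \(|\lambda|\le\ell\) are given by polynomials in the \(p_j\) (and the \(\overline{p_j}\), in the complex case) that do not depend on \(N\). They span the polynomials of weight at most \(\ell\), and the part of \(\chi_\lambda\) of top weight is \(s_\lambda\), or \(s_{\lambda^+}\overline{s_{\lambda^-}}\) \cite{kt,koike}. Define the \emph{type} \((u,u')\) of \(\lambda\) to be \((|\lambda|,0)\) in the real case and \((|\lambda^+|,|\lambda^-|)\) in the complex case. Then, for some \(\gamma_\lambda>0\),
\begin{equation}\label{leading}
\chi_\lambda=\gamma_\lambda\,p_1^u\,\overline{p_1}^{\,u'}+(\text{monomials with fewer than }|\lambda|\text{ factors}).
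\end{equation}
In particular, \(d_\lambda=\gamma_\lambda N^{|\lambda|}(1+O(1/N))\).

Second, any fixed joint moment of the \(p_j(H)\) equals, for large \(N\), the corresponding moment of independent Gaussians in \(\mathbb{F}\), the first of which is standard \cite{ds,de}. On \(\mathbb{U}(N)\), more precisely, \(\E|p_j(H)|^{2q}=q!\,j^q\) whenever \(qj\le N\) \cite[Theorem 2.1]{de}.

\begin{lemma}\label{problem}
Let \(L\) be classical, \(m\ge1\), and \(1\le A\le N^{1/6}\). Then
\begin{equation}\label{gausstail}
P\big(H^m\notin S(A\sqrt N)\big)\le Ce^{-cA^2}.
\end{equation}
Put \(v=\min(m,N)\) if \(L=\mathbb{U}(N)\), and \(v=N\) otherwise. Then for all integers \(q\ge2\) and \(j\ge1\),
\begin{equation}\label{momenttail}
\E|p_j(H^m)|^{2q}\le C_q(jv)^q,\qquad P\big(H^m\notin S(A\sqrt v)\big)\le C_qA^{-2q}.
\end{equation}
\end{lemma}

\begin{proof}
The \(|p_j(H)|\) have the same joint law on \(\mathbb{SU}(N)\) as on \(\mathbb{U}(N)\), so we may exclude \(\mathbb{SU}(N)\). The nontrivial eigenangles \(\theta_i\) of \(H\) then form a determinantal process, and the number of them in any Borel set is distributed as a sum of at most \(N\) independent Bernoulli variables \cite[Chapters 3 and 4]{meckes}. For a function \(\varphi\) with values in \([-1,1]\),
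\[\sum_i(\varphi(\theta_i)+1)=\int_{-1}^1\#\{i:\varphi(\theta_i)>y\}\,dy.\]
By Jensen's inequality and Hoeffding's lemma, \(D=\sum_i\varphi(\theta_i)\) satisfies \(\E e^{a(D-\E D)}\le e^{a^2N/2}\) for all real \(a\). The explicit one-point densities give \(|\E p_j(H)|\le1\) for all \(j\ge1\). Taking \(\varphi(\theta)=\cos j\theta\) and \(\sin j\theta\), we get
\[P(|p_j(H)|\ge y)\le Ce^{-cy^2/N}\qquad(j\ge1,\ y\ge0).\]
A union bound now proves \eqref{gausstail}.

The same tail bound gives \(\E|p_{mj}(H)|^{2q}\le C_qN^q\). This proves the moment bound unless \(L=\mathbb{U}(N)\) and \(qmj\le N\), and then the exact formula above applies. By Markov's inequality, the probability in \eqref{momenttail} is at most \(\sum_jC_qA^{-2q}j^{-q}+CN\exp(-cN^{1/3})\le C_qA^{-2q}\).
\end{proof}

We now reduce Theorems \ref{highthm} and \ref{unitarythm} to a common setting. The center of \(L\) lies in \(T\), so \(\nu_L\) is invariant under translation by the center, and its image in the adjoint group is the corresponding measure there. Hence the distance from \(\nu_L^{*k}\) to \(\mu_L\) depends only on the adjoint group. It is therefore enough to treat \(X_i=H_i^{m_i}\) in two situations:
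\begin{itemize}
\item \(L=\mathbb{U}(N)\), with \(m_i\ge2\), \(v_i=\min(m_i,N)\), and \(\tau\) as in Theorem \ref{unitarythm};
\item the real case, with \(m_i>N\), \(v_i=N\), and \(\tau=N^{2-k}\).
\end{itemize}
In both, \(N^{-2k}\le\tau\le N^{2-k}\), and \(\tau\) is within a constant factor of \(v_1\cdots v_k/N^{2k-2}\). After passing to a subsequence, the series of groups is fixed, and either \(\tau\to0\), or \(k=2\) and \(\tau\to\tau_0\in(0,1]\).

\subsection{The vanishing regime}

\begin{lemma}\label{smalllem}
If \(\tau\to0\), then \(\dtv(X_1\cdots X_k,H)/\tau\) tends to \(1/e\) on \(\mathbb{U}(N)\), and to \(1/\sqrt{2\pi e}\) in the real case.
\end{lemma}

\begin{proof}
Let \(A=\tau^{-1/(12k)}\le N^{1/6}\), and let \(\alpha_i\) be the law of \(X_i\) restricted to \(S(A\sqrt{v_i})\). By \eqref{momenttail} with \(q=24k\), the discarded mass is \(O(\tau^4)\).

In Theorem \ref{convthm} we have \(\sigma=O(\tau^{5/12})\). Take \(x=\tau^{-1/(10k)}\le N^{1/5}\) and \(\ell=20k\). Then \(x\sigma\to0\), and the levels from \(\ell\) on contribute \(O(\tau^2)\) to \(f\) in \(L^2\) norm. The boundedly many labels with \(3\le|\lambda|<\ell\) contribute \(O(\sigma^3)=o(\tau)\).

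For \(|\lambda|\le2\), \eqref{momenttail} gives \(\E|\chi_\lambda(X_i)|^2\le Cv_i^{|\lambda|}\). By the Cauchy--Schwarz inequality, the truncation changes \(\E\chi_\lambda(X_i)\) by \(O(v_i^{|\lambda|/2}\tau^2)\). Therefore
\[c_\lambda=d_\lambda^{1-k}\prod_i\E\chi_\lambda(X_i)+O(\tau^2).\]

On \(\mathbb{U}(N)\), the only nontrivial character of level at most 2 that is invariant under scalars is \(|p_1|^2-1\). Its dimension is \(N^2-1\), and its mean at \(X_i\) is \(v_i-1\) by Theorem \ref{rainsthm}. So, with an error measured in \(L^2\),
\[f=1+\tau(|p_1|^2-1)+o(\tau).\]

In the real case, \(X_i\) is conjugate to a uniform element of \(T\). Thus \(p_1(X_i)\) and \(p_2(X_i)\) have mean \(0\) or \(1\), and \(\E p_1(X_i)^2=N\). The coefficient at level 1 is \(O(N^{1-k}+\tau^2)=o(\tau)\). The two characters of level 2 are \((p_1^2\pm p_2)/2\), with 1 subtracted from one of them. Each has mean \(N/2+O(1)\) and dimension \(N^2/2+O(N)\), so its coefficient is \((1+o(1))\tau/2\). Hence
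\[f=1+\tfrac12\tau(p_1^2-1)+o(\tau).\]

The distance we want is \(\frac12\|f-1\|_1+O(\tau^4)\). Since \(p_1(H)\) converges to \(Z_0\) with all moments, it remains to note that \(\E\big||Z_0|^2-1\big|\) equals \(2/e\) for \(\mathbb{F}=\mathbb{C}\), and \(4/\sqrt{2\pi e}\) for \(\mathbb{F}=\mathbb{R}\).
\end{proof}

\subsection{The critical regime}

Here infinitely many levels contribute to the limit. We sum them one level at a time, following the method of Teyssier for random transpositions \cite{teyssier}.

\begin{lemma}\label{critlem}
If \(k=2\) and \(\tau\to\tau_0>0\), then \(\dtv(X_1X_2,H)\to\Phi_{\mathbb{F}}(\tau_0)\), and \(\tr(X_1X_2)\Rightarrow Z_0+\sqrt{\tau_0}\,Z_1Z_2\).
\end{lemma}

\begin{proof}
Both \(v_i\) are of order \(N\). By Theorem \ref{rainsthm}, \(\tr X_i\) is a sum of independent, uniformly bounded variables, which are rotation-invariant in the complex case. The central limit theorem gives
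\[\zeta_N:=\frac{\tr X_1\,\tr X_2}{N}\Rightarrow\sqrt{\tau_0}\,Z_1Z_2.\]

Let \(K(\zeta,\cdot)\) be the density of the law of \(Z_0+\zeta\) with respect to that of \(Z_0\). Thus \(K(\zeta,z)\) is \(\exp(\bar\zeta z+\zeta\bar z-|\zeta|^2)\) or \(\exp(\zeta z-\zeta^2/2)\). It has the expansion
\[K(\zeta,z)=\sum_{u,u'}\frac{\bar\zeta^{\,u}\zeta^{u'}}{u!\,u'!}\,W_{u,u'}(z),\]
where \(u'=0\) in the real case, and \(W_{u,u'}\) is the Hermite polynomial with leading term \(z^u\bar z^{u'}\). These polynomials are orthogonal for the law of \(Z_0\), with squared norms \(u!\,u'!\). Let \(K_\ell\) be the part of the sum with \(u+u'<\ell\). Then \(K_\ell(\zeta,Z_0)\to K(\zeta,Z_0)\) in mean square as \(\ell\to\infty\), uniformly for bounded \(\zeta\).

Fix \((u,u')\). By the Gaussian moment identities, \(W_{u,u'}(p_1)\) is orthogonal in \(L^2(\mu_L)\) to every monomial of weight at most \(u+u'\) except \(p_1^u\overline{p_1}^{\,u'}\), with which it has inner product \(u!\,u'!\). Expanding it in the orthonormal characters of level at most \(u+u'\), and using \eqref{leading}, we find
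\begin{equation}\label{hermite}
\frac{W_{u,u'}(p_1)}{u!\,u'!}=\sum_{\lambda\text{ of type }(u,u')}\gamma_\lambda\chi_\lambda.
\end{equation}

Now fix \(A\ge1\). Let \(\alpha_i\) be the law of \(X_i\) restricted to \(S(A\sqrt N)\), and let \(f\) be the density of \(\alpha_1*\alpha_2\). Let \(\beta_N\) be the subprobability law of \(\zeta_N\) on the event that both \(X_i\) lie in \(S(A\sqrt N)\). It is carried by \(\{|\zeta|\le A^2\}\). For fixed \(\lambda\) of type \((u,u')\), \eqref{leading} gives
\[c_\lambda=\gamma_\lambda\int\zeta^u\bar\zeta^{\,u'}d\beta_N(\zeta)+O_{A,\lambda}(N^{-1/2}).\]
Combining this with \eqref{hermite}, and with \eqref{tail} for \(x=2\) and \(\sigma=A^2\), we obtain for each fixed \(\ell\)
\begin{equation}\label{approx}
\limsup_{N\to\infty}\Big\|f-\int K_\ell(\zeta,p_1)\,d\beta_N(\zeta)\Big\|_2\le C_A2^{-\ell}.
\end{equation}

Consider any subsequence along which \(\beta_N\) has a weak limit \(\beta\). Then \(\beta\) is dominated by the law of \(\sqrt{\tau_0}Z_1Z_2\), and by \eqref{gausstail} its mass is at least \(1-Ce^{-cA^2}\). Since \(p_1(H)\) converges to \(Z_0\) with all moments, letting first \(N\) and then \(\ell\) tend to infinity in \eqref{approx} gives
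\[\|f-1\|_1\longrightarrow\E\Big|\int K(\zeta,Z_0)\,d\beta(\zeta)-1\Big|.\]
As \(K\ge0\) and \(\E K(\zeta,Z_0)=1\), the right side is within \(Ce^{-cA^2}\) of \(2\Phi_{\mathbb{F}}(\tau_0)\). The left side is within \(Ce^{-cA^2}\) of \(2\dtv(X_1X_2,H)\). Letting \(A\to\infty\) proves the first assertion.

In the same way, \eqref{approx} gives \(\int\varphi(p_1)f\,d\mu_L\to\int\E\varphi(Z_0+\zeta)\,d\beta(\zeta)\) for bounded continuous \(\varphi\). Letting \(A\to\infty\) proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorems \ref{highthm} and \ref{unitarythm}]
Given \(Z_1\), the variable \(Z_0+\sqrt\tau Z_1Z_2\) is a centered Gaussian of variance \(1+\tau|Z_1|^2\). As an \(L^1\)-valued function of its variance in \([1,\infty)\), the complex Gaussian density has a bounded continuous derivative. At variance 1, this derivative is \(|z|^2-1\) times the density. It follows that \(\Phi_{\mathbb{C}}\) is continuous and that \(\Phi_{\mathbb{C}}(\tau)/\tau\to1/e\). Comparing variances shows that \(\Phi_{\mathbb{F}}(\tau)>0\) for \(\tau>0\).

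Theorem \ref{unitarythm} now follows from Lemmas \ref{smalllem} and \ref{critlem}, applied along subsequences. So does Theorem \ref{highthm}, because on \(\mathbb{U}(N)\) we have \(\tau=(1+o(1))N^{2-k}\) when all \(m_i>N\).
\end{proof}

\section{Regarding general distributions}

In this section \(L\) is \(\mathbb{SU}(N)\), \(\mathbb{SO}(N)\) or \(\mathbb{Sp}(N/2)\). Without conjugation invariance, characters no longer determine the law of \(U^m\). However, this law is dominated by a multiple of the law of \(H^m\), so Theorem \ref{convthm} still bounds the \(L^2\) norm of a truncated product of two factors. The third factor will make the nonconstant part small. The idea of combining hypercontractivity with lower bounds on dimensions for such a purpose comes from Ellis, Kindler, Lifshitz and Minzer \cite{eklm}.

For the Hilbert--Schmidt metric, \(\mu_L\) satisfies a logarithmic Sobolev inequality with constant \(C/N\) \cite[Chapter 5]{meckes}. We need two consequences. The first is that a real 1-Lipschitz function \(G\) satisfies
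\begin{equation}\label{conc}
P(|G(H)-\E G(H)|>y)\le2e^{-cNy^2}.
\end{equation}
The second is Gross's theorem \cite{gross}: for \(q\ge2\) and \(\theta=C\log q/N\), the heat operator \(e^{\theta\Delta}\) is a contraction from \(L^2\) to \(L^q\).

Write \(f^{[\ell]}\) for the projection of \(f\) onto the matrix coefficients of the irreducible representations of level \(\ell\).

\begin{lemma}\label{levellem}
There is an absolute constant \(C_1\) such that, if \(q\ge2\), \(\|f\|_1\le1\) and \(\|f\|_2\le e^q\), then \(\|f^{[\ell]}\|_2\le e^2q^{C_1\ell}\) for \(1\le\ell\le N\).
\end{lemma}

\begin{proof}
By the Casimir formula, the eigenvalues of \(-\Delta\) at level \(\ell\) are at most \(C(\ell^2+N\ell)\le CN\ell\). Hence
\[\|f^{[\ell]}\|_q\le\|e^{-\theta\Delta}f^{[\ell]}\|_2\le q^{C_1\ell}\|f^{[\ell]}\|_2.\]
By H\"older's inequality,
\[\|f^{[\ell]}\|_2^2=\langle f,f^{[\ell]}\rangle\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\|f^{[\ell]}\|_q\le e^2q^{C_1\ell}\|f^{[\ell]}\|_2.\qedhere\]
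\end{proof}

\begin{proof}[Proof of Theorem \ref{generalthm}]
Put \(\epsilon=1/100\), \(t=N^{c_0}\) and \(q=\lceil t^5\rceil\). Choose \(c_0\) so small that \(q\le N^{\epsilon/2}\) and \(e^2q^{C_1}\le N^\epsilon\) for large \(N\).

(a) Let \(\alpha_i\) and \(\kappa_i\) be the laws of \(H^{m_i}\) and \(U_i^{m_i}\), each restricted to \(S(t\sqrt N)\). Then \(\kappa_i\le e^t\alpha_i\). By \eqref{gausstail}, the mass discarded in forming \(\kappa_i\) is at most \(Ce^{t-ct^2}\le1/N\).

Let \(\check\kappa_3\) be the image of \(\kappa_3\) under inversion. Since \(\alpha_3\) is invariant under inversion, \(\check\kappa_3\le e^t\alpha_3\). Apply \eqref{tail} to \(\alpha_1*\alpha_2\) and \(\alpha_3*\alpha_3\), with \(\ell=0\), \(x=1\) and \(\sigma=t^2\). It shows that \(\kappa_1*\kappa_2\) and \(\check\kappa_3*\kappa_3\) have densities \(f\) and \(g\) with
\[\|f\|_2,\ \|g\|_2\le e^{2t+Ct^4}\le e^q\le N^{\epsilon q}.\]
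By Lemma \ref{levellem}, \(\|f^{[\ell]}\|_2\) and \(\|g^{[\ell]}\|_2\) are at most \(N^{\epsilon\ell}\) for \(1\le\ell<q\).

Let \(\rho\) be an irreducible unitary representation of level \(\ell\), and let \(B_\rho=\int\rho\,d\kappa_3\). Convolution with \(\kappa_3\) acts on the matrix coefficients of \(\rho\) with norm \(\|B_\rho\|_{\mathrm{op}}\). By Plancherel's formula for the real function \(g\),
\begin{equation}\label{opnorm}
\|B_\rho\|_{\mathrm{op}}^4\le\|B_\rho^*B_\rho\|_{\mathrm{HS}}^2\le\frac{\|g^{[\ell]}\|_2^2}{\dim\rho}.
\end{equation}

If \(1\le\ell<q\), Lemma \ref{dimlem} gives \(\dim\rho\ge(cN/q)^\ell\ge N^{(1-\epsilon)\ell}\). So \eqref{opnorm} implies
\[\|(f*\kappa_3)^{[\ell]}\|_2\le N^{\epsilon\ell}N^{-(1-3\epsilon)\ell/4}\le N^{-0.23\ell}.\]

If \(\ell\ge q\), then \(\dim\rho\ge N^{q/3}\). Indeed, if all diagonal hooks of the label \(\lambda\) of \(\rho\) have length at most \(\sqrt N\), then Lemma \ref{dimlem} gives \(d_\lambda\ge(c\sqrt N)^q\). Otherwise it gives \(\log d_\lambda\ge c\sqrt N/\log N\). In either case the claim follows from \(\dim\rho\ge d_\lambda/2\). By \eqref{opnorm}, the part of \(f*\kappa_3\) at levels \(q\) and above has norm at most
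\[N^{\epsilon q}\,N^{(2\epsilon-1/3)q/4}\le1/N.\]

Level 0 consists of the constants, and the constant term of \(f*\kappa_3\) is \(1-O(1/N)\). Therefore \(\|f*\kappa_3-1\|_2\le CN^{-0.23}\). Restoring the discarded mass proves (a).

(b) By \cite[Theorem 1.3]{phillips}, recalled in the introduction, \(U_i^m\Rightarrow X_i=V_iY_iV_i^{-1}\) as \(m\to\infty\). Here \(V_i\) conjugates \(U_i\) into \(T\), \(Y_i\) is uniform on \(T\), and \(V_1,V_2,Y_1,Y_2\) are independent. Choose \(V_i\) uniformly among the elements with \(V_i^{-1}U_iV_i\in T\). Weyl's integration formula shows that \(V_i\) then has density at most \(e^t\), and hence so does \(V=V_1^{-1}V_2\).

Work in an orthonormal basis of \(\mathbb{C}^N\) in which \(T\) is diagonal, and let \(y_i\) and \(y_j'\) be the diagonal entries of \(Y_1\) and \(Y_2\). Then
\[\tr(X_1X_2)=\sum_{i,j}y_iy_j'\,|V_{ij}|^2.\]
The diagonal entries are distinct characters of \(T\), so the variables \(y_iy_j'\) are orthonormal. Fix a bounded 1-Lipschitz function \(\varphi:\mathbb{R}\to\mathbb{R}\), and for \(a\in L\) let
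\[G(a)=\E\,\varphi\Big(\Big|\sum_{i,j}y_iy_j'|a_{ij}|^2\Big|\Big).\]
By orthonormality,
\[|G(a)-G(b)|\le\Big(\sum_{i,j}\big(|a_{ij}|^2-|b_{ij}|^2\big)^2\Big)^{1/2}\le2\|a-b\|_{\mathrm{HS}}.\]
Since \(t=o(N)\), \eqref{conc} gives \(\E G(V)-\E G(H)\to0\).

Thus, along any sequence of admissible laws, \(|\tr(X_1X_2)|\) has the same limit in distribution as when both factors have law \(\nu_L\). By Lemma \ref{critlem}, this limit is \(|Z_0+Z_1Z_2|\). For \(\mathbb{SU}(N)\) we use here that multiplication by an independent uniform scalar turns \(\nu_{\mathbb{SU}(N)}\) into \(\nu_{\mathbb{U}(N)}\).

Total variation distance is lower semicontinuous under weak convergence. Using this first in \(m\) and then in \(N\), we get
\begin{align*}
\liminf_{m\to\infty}\dtv(U_1^mU_2^m,H)&\ge\dtv\big(|\tr(X_1X_2)|,|\tr H|\big)\\
&\ge\dtv\big(|Z_0+Z_1Z_2|,|Z_0|\big)-o(1).
\end{align*}
The last distance is \(\Phi_{\mathbb{F}}(1)\), because the densities of \(Z_0+Z_1Z_2\) and \(Z_0\) depend only on the modulus.
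\end{proof}

\begin{remark}
If \(U_1\) and \(U_2\) are conjugation-invariant, then \(U_i^m\) converges to \(\nu_L\) in total variation, by the \(L^1\) convergence on the torus proved in \cite[\S2.2]{phillips}. Theorem \ref{highthm} then shows that (b) holds with equality, so the constant in (b) is optimal. We have not proved equality without invariance, and we have not determined the best \(c_0\).
\end{remark}

Our last example shows that some bound on the densities is needed, for any fixed number of factors.

\begin{example}
Fix \(k\), and let \(\theta=\pi/(6k)\). Let \(U\) be a Haar element of \(\mathbb{SU}(N)\), conditioned to have an eigenline within angle \(\theta\) of the first coordinate axis. This event has probability at least \((\sin\theta)^{2N-2}\), so \(U\) has density at most \(e^{CN}\). Every power of \(U\) fixes that eigenline, and hence moves the first axis through an angle of at most \(2\theta\). So in any product of \(k\) powers of independent copies of \(U\), the upper left entry has modulus at least \(\cos(\pi/3)=1/2\). The distance of such a product from Haar measure tends to 1 as \(N\to\infty\), whatever the exponents.
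\end{example}

\end{document}
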